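# Finite-Horizon Safety and Reachability Margins under Unknown Causal False Data Injection Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic Gaussian (LQG) tracking over a finite horizon when a causal adversary controls one of $q$ sets of sensors and the controller does not know which. We ask how small the Euclidean error can be kept with probability $1-\epsilon$. For every plant, every instant and every $\epsilon\le\min\{0.3,1/q\}$, we determine the minimax estimation error up to an absolute constant, in terms of a semidefinite program over covariance kernels. With unconstrained inputs, this determines the smallest goal ball for controllable plants to the same accuracy. For fully actuated plants it also determines the narrowest safe tube, provided $\epsilon$ is small relative to the horizon.

For plants that stay observable after any two of the sets are removed, we also give an explicit policy, based on a quadratically constrained quadratic program (QCQP) that is always feasible. For well-conditioned, fully actuated plants with $n$ states, it keeps the tube of an oracle that knows the attacked set, up to $o(\sqrt n)$ as $n$ grows with $q$, $\epsilon$ and the horizon fixed. In an example, the optimal radius has order $n^{1/4}$ up to a logarithm, while every guarantee that ignores causality needs order $n^{1/2}$.

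## I. Introduction

A tracking controller must usually keep the state away from an unsafe set and deliver it to a goal set by a deadline. In a noisy plant these requirements can hold only with some probability. Whether they can be met depends on the margin between the reference trajectory and the boundaries of the two sets.

False data injection (FDI) attacks on the sensors increase the margin that is needed. When $s$ unknown sensors are attacked, exact reconstruction of the state requires observability after any $2s$ sensors are deleted [2], [3]. Under noise, the error bounds of [4], [5] are likewise governed by what remains after $2s$ deletions. Optimal error exponents for a static model were found in [6], and the peak error of a given observer is bounded in [7].

The closest result to ours is due to Mishra et al. [8]. They showed that an adversary who cannot foresee the noise costs only $s$ deletions, if the squared error is averaged over a long window and the sensors are selected after that window has been seen. Safety and reachability, however, are decided at individual instants and in real time.

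Li, Niu and Clark [1] posed the finite-horizon LQG problem with both constraints and a list of possible attack patterns. They run one Kalman filter per pattern and confine the input to a ball around the input that each filter recommends. Conflicts are settled by filters that omit two patterns. The radius must therefore cover the typical distance between the two kinds of filter, which is the square root of a trace. We know of no work that determines the best possible radius against a causal adversary at a fixed horizon and noise level.

Our starting point is that a choice between two estimates requires only one projection of the state, along the line that joins them. If this line is fixed slightly in the past, a causal adversary cannot align it with the noise that follows. The sensors outside both patterns then contribute an operator norm instead of a trace.

We make two contributions. The first is an explicit policy whose squared error, at each instant, exceeds that of the oracle's short-lag forecast only by such an operator-norm term (Theorem 1). In large, well-conditioned, fully actuated plants it attains the oracle's tube up to a lower-order term (Theorem 2), and it can be combined with a given attack-free controller (Proposition 1).

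The second is a characterization of the optimal radius for every plant, with no observability or stability assumption. It is tight up to absolute constants when $\epsilon\le\min\{0.3,1/q\}$ (Theorem 3). It shows that Gaussian attacks are nearly optimal even for rare failures, and it reduces to a Riccati formula when the disputed sensors are precise (Proposition 2).

Several ideas are borrowed. Checking an estimate against later outputs comes from [8]. Our QCQP adapts Q-aggregation [9] to a setting in which each pair of candidates is judged on different data. Theorem 3 uses Le Cam's tests between convex sets of laws [10], a modulus in the spirit of [11], and Föllmer's drift representation, derived as in [12]. Gaussian attacks are known to be extremal for time-averaged error under relative entropy constraints [13].

Section II gives the model. Section III treats pairwise observable plants, and Section IV treats general plants. Section V contains a case study and Section VI concludes.

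## II. System Model and Problem Statement

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### A. System and Adversary Models

The state $x(t)\in\mathbb R^n$ and the integrated output $y(t)\in\mathbb R^p$ satisfy
$$dx=(Ax+Bu)\,dt+N\,dw,\qquad dy=(Cx+a)\,dt+\Sigma_v^{1/2}dv. \tag{1}$$
Here $\omega=(w,v)$ is a standard Brownian motion, $\Sigma_w=NN^T$, and $\Sigma_v\succ0$. The input $u$ is unconstrained. The reference $r$ is continuously differentiable on $[0,T]$, and $x(0)=r(0)$.

The attack patterns are sets $\mathcal A_1,\dots,\mathcal A_q\subseteq\{1,\dots,p\}$, with $q\ge2$. Let $S_i$ be the complement of $\mathcal A_i$, and let $S_{jk}=S_j\cap S_k$.

An *attack on pattern $i$* is a process $a$ supported on $\mathcal A_i$, with $\int_0^T|a|^2<\infty$ almost surely. It must be progressively measurable for some filtration $(\mathcal F_t)$ in which $\omega$ is a Brownian motion. Thus the adversary may know the policy and the whole past, and may randomize, but it does not know future noise.

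Let $\dot\phi=A\phi+Bu$ with $\phi(0)=x(0)$. Then $\xi=x-\phi$ and $\bar y=y-\int C\phi\,dt$ obey
$$d\xi=A\xi\,dt+N\,dw,\qquad d\bar y=(C\xi+a)\,dt+\Sigma_v^{1/2}dv,\qquad \xi(0)=0. \tag{2}$$
The controller knows $\phi$, so $\bar y$ carries the same information as $y$. Policies and estimators are causal measurable functions of $\bar y$, possibly with independent randomization.

Let $\hat\xi_i$ be the Kalman filter for (2) that uses the sensors $S_i$. Let $P_i(t)$ and $P_{jk}(t)$ be the attack-free error covariances of the filters that use $S_i$ and $S_{jk}$. Under an attack on pattern $i$, we call $\hat\xi_i$ the *oracle*.

### B. Problem Formulation

The problem of [1] is to minimize the attack-free cost
$$J=\mathbf E\Big[|x(T)-r(T)|_F^2+\int_0^T\big(|x-r|_Q^2+|u|_R^2\big)dt\Big],$$
where $|x|_Q^2=x^TQx$, $F,Q\succeq0$ and $R\succ0$. Under every attack, the state must avoid an unsafe set and end in a goal set with prescribed probabilities.

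Fix a time $t$ and a matrix $L$, and put $z=L\xi(t)$ and $\hat z_i=L\hat\xi_i(t)$. We study four radii. Each is the infimum of the bounds on the listed quantity that one estimator $\hat z$, or one policy, can guarantee with probability $1-\epsilon$ for all $i$ and all attacks on pattern $i$.

| Radius | Quantity bounded |
|---|---|
| $\gamma(t,\epsilon)$ | $\lvert\hat z-\hat z_i\rvert$ |
| $\rho(t,\epsilon)$ | $\lvert\hat z-z\rvert$ |
| $\rho_{\rm goal}(\epsilon)$ | $\lvert x(T)-r(T)\rvert$ |
| $\rho_{\rm tube}(\epsilon)$ | $\sup_{t\le T}\lvert x(t)-r(t)\rvert$ |

When $L$ is the feedback gain, $\gamma(t,\epsilon)$ is the best radius at time $t$ for the input ball of [1]. Both constraints of [1] can be met with probability $1-\epsilon$ if the margin of $r$ exceeds $\rho_{\rm tube}(\epsilon)$. Ellipsoids reduce to balls by a change of coordinates.

For a centered Gaussian vector $g$ with covariance $P$, we use
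$$\Pr\Big(\big||g|^2-\operatorname{tr}P\big|>2\sqrt{\ell\|P\|\operatorname{tr}P}+2\ell\|P\|\Big)\le2e^{-\ell}, \tag{3}$$
$$\Pr\big(|g|^2<\theta\operatorname{tr}P\big)\le\sqrt{e\theta}. \tag{4}$$
Inequality (3) follows from [14, Lemma 1]. Inequality (4) is Markov's inequality applied to $\mathbf Ee^{-\lambda|g|^2}\le(1+2\lambda\operatorname{tr}P)^{-1/2}$ with $\lambda=1/(2\theta\operatorname{tr}P)$.

**Lemma 1.** *For each $i$, $\rho(t,\epsilon)$ is at least the $(1-\epsilon)$-quantile of $|g|$, where $g\sim\mathcal N(0,LP_i(t)L^T)$. With $L=I$, we have $\rho_{\rm goal}(\epsilon)\ge\rho(T,\epsilon)$ and $\rho_{\rm tube}(\epsilon)\ge\sup_t\rho(t,\epsilon)$.*

*Proof.* Let $G$ be the regression matrix of the sensor noise on $\mathcal A_i$ against that on $S_i$. The attack $(GC_{S_i}-C_{\mathcal A_i})\xi$ makes $\bar y_{\mathcal A_i}$ equal to $G\bar y_{S_i}$ plus independent noise. Given the data, $z-\hat z_i$ then has the law of $g$. By Anderson's inequality, a centered ball has the largest probability among balls of its radius.

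For the second claim, any policy yields the estimator $r-\phi$ of $\xi$, whose error has norm $|x-r|$. ∎

## III. Control Strategy for Pairwise Observable Plants

In this section we assume, as in [1], that $(A,C_{S_{jk}})$ is observable for all $j\ne k$. Lemma 3 does not need this assumption.

### A. Control Policy Construction

Fix a lag $h>0$. For each pair, let $\tilde\xi_{jk}=\tilde\xi_{kj}$ be a linear function of the increments of $\bar y_{S_{jk}}$ on $[t-h,t]$ that returns $\xi(t)$ when this window contains no noise and no attack. Least squares provides one. We call it the *referee* of the pair.

If the sensors $S_{jk}$ are honest, the referee's error is a linear function of the noise increments in the window. It is therefore centered Gaussian and independent of $\mathcal F_{t-h}$. Denote its covariance by $\Gamma_{jk}(h)$.

**Algorithm 1** (estimate of $z=L\xi(t)$ for $t\ge h$).

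1. Form the forecasts $z_j=Le^{Ah}\hat\xi_j(t-h)$.
2. Set $g_{kk}=0$ and, for $j\neq k$,
$$g_{jk}=2\langle z_j-z_k,\;L\tilde\xi_{jk}-z_k\rangle-\tfrac12|z_j-z_k|^2 .$$
3. Find the probability vector $\lambda$ of least norm such that $\hat z=\sum_j\lambda_jz_j$ satisfies
$$|\hat z-z_k|^2\le\sum_j\lambda_jg_{jk},\qquad k=1,\dots,q. \tag{5}$$
4. Return $\hat z$.

For $t<h$, set $\hat\xi_j(t-h)=0$ and $\hat z=z_j=0$. Let $P_i^h(t)$ be the attack-free covariance of $\xi(t)-e^{Ah}\hat\xi_i(t-h)$.

As in [1], the convex QCQP (5) has one ball for each pattern. Here the radii depend on the data, and no constraint ever has to be discarded.

**Lemma 2.** *The constraints (5) are feasible for all data.*

*Proof.* For probability vectors $\lambda,\mu$, let
$$\Phi(\lambda,\mu)=\sum_k\mu_k\Big(\Big|\sum_j\lambda_jz_j-z_k\Big|^2-\sum_j\lambda_jg_{jk}\Big).$$
This function is convex in $\lambda$ and linear in $\mu$. Since $g_{jk}+g_{kj}=|z_j-z_k|^2$, both terms of $\Phi(\mu,\mu)$ equal $\frac12\sum_{j,k}\mu_j\mu_k|z_j-z_k|^2$. Hence $\Phi(\mu,\mu)=0$, and the minimax theorem gives $\min_\lambda\max_\mu \Phi\le0$. ∎

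**Theorem 1.** *Let $\sigma_i^2=\max_{j\ne i}\|L\Gamma_{ij}(h)L^T\|$. Under every attack on pattern $i$, the output of Algorithm 1 at any given time satisfies*
$$|\hat z-z|^2\le|z_i-z|^2+4\sigma_i^2\log(q/\epsilon)$$
*with probability at least $1-\epsilon$. Moreover,*
$$\mathbf E|\hat z-z|^2\le\operatorname{tr}\big(LP_i^h(t)L^T\big)+4\sigma_i^2\log q .$$

*Proof.* The case $t<h$ is trivial. Otherwise put $d_j=z_j-z_i$. Constraint $i$ of (5) gives
$$|\hat z-z|^2-|z_i-z|^2=|\hat z-z_i|^2+2\sum_j\lambda_j\langle d_j,z_i-z\rangle\le\sum_j\lambda_jX_j,$$
where $X_i=0$ and $X_j=2\langle d_j,L\tilde\xi_{ij}-z\rangle-\frac12|d_j|^2$ for $j\ne i$.

The vector $d_j$ is $\mathcal F_{t-h}$-measurable, and the sensors $S_{ij}\subseteq S_i$ are honest. Therefore
$$\mathbf E\big[e^{X_j/(4\sigma_i^2)}\mid\mathcal F_{t-h}\big]\le\exp\Big(\frac{|d_j|^2}{8\sigma_i^2}-\frac{|d_j|^2}{8\sigma_i^2}\Big)=1 .$$
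It follows that $\mathbf E\exp(\max_jX_j/(4\sigma_i^2))\le q$. Markov's inequality gives the first claim and Jensen's inequality gives the second. ∎

### B. Safety and Reachability Guarantees

We first pass from finitely many instants to the whole horizon.

**Lemma 3.** *Let $B$ have rank $n$, and put $\Delta=T/M$ and $t_m=m\Delta$. Suppose that for $0\le m<M$ an estimate $\zeta_m$, available at $t_m$, satisfies $|\zeta_m-\xi(t_m)|\le\rho$ with probability at least $1-\epsilon/(2M)$. Then some policy satisfies, with probability at least $1-\epsilon$,*
$$\sup_{t\le T}|x-r|\le e^{2\|A\|\Delta}(\rho+\beta),\qquad\beta^2=8\Delta\operatorname{tr}(\Sigma_w)\log(3M/\epsilon).$$

*Proof.* We may take $\zeta_{-1}=\zeta_0=0$. On $[t_m,t_{m+1}]$, with $\vartheta=(t-t_m)/\Delta$, set
$$\zeta(t)=(1-\vartheta)e^{A(t-t_{m-1})}\zeta_{m-1}+\vartheta e^{A(t-t_m)}\zeta_m .$$
This path is causal and absolutely continuous. Since $B$ has rank $n$, some input gives $\phi=r-\zeta$, and then $x-r=\xi-\zeta$.

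By convexity, $\mathbf E\exp\big(|Nw(2\Delta)|^2/(8\Delta\operatorname{tr}\Sigma_w)\big)\le\sqrt2$. Doob's inequality and a union bound give
$$|N(w(t)-w(t_m))|\le\beta\quad\text{on every interval }[t_m,t_m+2\Delta],$$
except with probability $\epsilon/2$. Gronwall's inequality then bounds $|\xi(t)-e^{A(t-t_m)}\zeta_m|$ on that interval by $e^{2\|A\|\Delta}(\rho+\beta)$. The bound passes to convex combinations. ∎

Let $\rho_{\rm or}^2=\max_i\max_{t\le T}\operatorname{tr}P_i(t)$ be the oracle's largest mean square error.

**Theorem 2.** *Let $B$ have rank $n$, let $T\ge1$ and $\epsilon\le0.3$, and suppose that for some $c_0,\nu\ge1$,*
$$\|A\|\le c_0,\qquad\|\Sigma_w\|\le c_0,\qquad\|\Gamma_{jk}(h)\|\le c_0h^{1-2\nu}\quad(j\neq k,\ 0<h\le1). \tag{6}$$
*If $\ell=\log(nqT/\epsilon)\le n$, then*
$$\rho_{\rm or}^2-\kappa\sqrt n\;\le\;\rho_{\rm tube}(\epsilon)^2\;\le\;\rho_{\rm or}^2+\kappa\,n\,(\ell/n)^{1/(2\nu)},$$
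*where $\kappa$ depends only on $c_0$.*

*Proof.* All implied constants depend only on $c_0$. For $t\ge1$, optimality of the Kalman filter gives $P_i(t)\preceq\Gamma_{ij}(1)$. For $t\le1$, $P_i(t)$ is at most the covariance of $\xi(t)$. So $\|P_i(t)\|=O(1)$, and the lower bound follows from Lemma 1 and (3).

For the upper bound take $h=(\ell/n)^{1/(2\nu)}$ and $M=\lceil n^2T\rceil$. For $t\ge h$,
$$P_i^h(t)=e^{Ah}P_i(t-h)e^{A^Th}+\int_0^he^{As}\Sigma_we^{A^Ts}ds .$$
Hence $\|P_i^h(t)\|=O(1)$ and $\operatorname{tr}P_i^h(t)\le\rho_{\rm or}^2+O(nh)$. Both bounds also hold for $t<h$.

Run Algorithm 1 with $L=I$ at each $t_m$. By Theorem 1 and (3), with probability at least $1-\epsilon/(2M)$ its squared error is at most
$$\rho_{\rm or}^2+O\big(nh+\sqrt{n\ell}+\ell+h^{1-2\nu}\ell\big)=\rho_{\rm or}^2+O(nh).$$
In Lemma 3 we have $\beta=O(\sqrt{\ell/n})$ and $e^{2\|A\|\Delta}=1+O(n^{-2})$. These add only $O(\sqrt\ell)=O(nh)$ to the squared radius. ∎

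Thus, if $\rho_{\rm or}^2$ has order $n$ and $\ell=o(n)$, then $\rho_{\rm tube}/\rho_{\rm or}\to1$. This holds within a single mission and from time zero.

### C. Attack-Free Performance

For any $B$, Theorem 1 also controls the cost. Let $K(t)x+f(t)$ be the optimal full-information tracking law. Completing the square shows that $J$ equals a constant plus $\mathbf E\int|u-Kx-f|_R^2\,dt$.

Run Algorithm 1 with $L(t)=R^{1/2}K(t)$, and apply $u=K\phi+f+R^{-1/2}\hat z$. Under every attack on pattern $i$,
$$J\le J_i+\int_0^T\Big[\operatorname{tr}\big(L(P_i^h-P_i)L^T\big)+4\sigma_i^2\log q\Big]dt,$$
where $J_i$ is the optimal LQG cost with the sensors $S_i$. Listing the empty set as a pattern makes this a comparison with the attack-free optimum.

In the setting of Theorem 2, a given attack-free policy, such as the LQG controller, can even be left unchanged with high probability.

**Proposition 1.** *Assume the hypotheses of Theorem 2. Let $\mu_0$ be a policy that, without attack and with probability at least $1-\epsilon_0$, keeps*
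$$|x-r|\le\rho_0\le c_0\sqrt n\quad\text{and}\quad|Bu+Ar-\dot r|\le c_0\sqrt n\quad\text{on }[0,T].$$
*For each $\eta>0$ there is $c=c(\eta,c_0,\nu)>0$ such that, if $\ell\le cn$, one policy has both of these properties:*

1. *Without attack, it coincides with $\mu_0$ on $[0,T]$ with probability at least $1-\epsilon_0-\epsilon$.*
2. *Under every attack, it keeps $|x-r|\le\max\{\rho_0,\rho_{\rm or}\}+\eta\sqrt n$ on $[0,T]$ with probability at least $1-\epsilon$.*

The proof is in Appendix A.

## IV. Optimal Radii for General Plants

We now drop the observability assumption.

### A. A Semidefinite Program

Fix $t$ and $L$.

**Definition 1.** A *scenario* for pattern $i$ with energy $\ell$ consists of a Brownian motion $b$ and progressively measurable processes $\alpha,a$ on a filtered probability space. The process $a$ is supported on $\mathcal A_i$, and
$$\mathbf E\int_0^t|a|^2<\infty,\qquad\tfrac12\mathbf E\int_0^t|\alpha|^2\le\ell .$$
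Its output is generated by (2) with $\omega=b+\int\alpha$. Two scenarios *match* if their outputs have the same second moments $\mathbf E\,\bar y(s)\bar y(s')^T$ for all $s,s'\le t$.

Each $\hat z_j$ is a fixed linear functional of the output. Define
$$\Omega_{jk}(t,\ell)=\sup\mathbf E|\hat z_j-\hat z_k|^2,\qquad\Omega=\max_{j\ne k}\Omega_{jk}, \tag{7}$$
where the supremum is over matching scenarios for $j$ and $k$ with energy $\ell$. Also define
$$\Psi(t,\ell)=\Omega(t,\ell)+\max_i\Big[\operatorname{tr}\big(LP_i(t)L^T\big)+\ell\,\|LP_i(t)L^T\|\Big].$$

The value (7) is finite, since in a scenario for $j$ the estimate $\hat z_j$ depends only on $b$ and $\alpha$. Mixing scenarios by an initial coin toss shows that $\Omega_{jk}$ is concave in $\ell$. It is also nonnegative and nondecreasing, so
$$\Omega(t,c\ell)\le\max\{1,c\}\,\Omega(t,\ell),\qquad\Psi(t,c\ell)\le\max\{1,c\}\,\Psi(t,\ell). \tag{8}$$

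**Lemma 4.** *Every scenario has a centered Gaussian copy with the same second moments, and this copy is a scenario. If $\mathbb M$ is the copy's output law, some attack on the same pattern has an output law $\mathbb Q$ with $\mathrm{KL}(\mathbb M\|\mathbb Q)\le\ell$.*

*Proof.* The triple $(b,\alpha,a)$ is a square-integrable random element of a separable Hilbert space. Let $(b',\alpha',a')$ be centered Gaussian with the same second moments.

Each increment $b(s')-b(s)$ with $s'>s$ is orthogonal to the values of $(b,\int\alpha,\int a)$ up to time $s$. In the copy, this orthogonality becomes independence. So $b'$ is a Brownian motion in the filtration generated by $(b',\int\alpha',\int a')$, and the copy is a scenario.

Split $[0,t]$ into finitely many intervals on which $\mathbf E\int|\alpha'|^2\le\frac12$. Since $\alpha'$ is Gaussian, $\mathbf E\exp(\frac12\int|\alpha'|^2)\le\sqrt2$ on each of them. By the piecewise Novikov criterion [15, Cor. 3.5.14],
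$$\mathcal E=\exp\Big(-\int_0^t\alpha'^Tdb'-\tfrac12\int_0^t|\alpha'|^2ds\Big)$$
has mean one. Under the measure with density $\mathcal E$, the process $b'+\int\alpha'$ is a Brownian motion, so $a'$ is an attack. The relative entropy of the original measure with respect to the new one is $-\mathbf E\log\mathcal E\le\ell$. Passing to the outputs cannot increase it. ∎

This construction uses only positive semidefiniteness of the second-moment kernel, its orthogonality relations and its traces. The objective in (7) and the matching condition are linear in the two kernels. Hence (7) is a semidefinite program over kernels.

### B. Selection between Two Patterns

Let $\mathcal Q_j$ be the set of laws of $\bar y$ on $[0,t]$ under attacks on pattern $j$. It is convex because attacks may randomize. An Itô process whose drift is almost surely square integrable has a law that is absolutely continuous with respect to that of its driving noise [16, Thm. 7.4]. So all these laws have densities with respect to one Wiener measure $\mathbb W$.

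**Lemma 5.** *Let $E=\{|\hat z_j-\hat z_k|^2>\Omega_{jk}(t,\ell)\}$. There is a test that rejects one of $j,k$ whenever $E$ occurs, and rejects neither otherwise. Under any attack on $j$ or on $k$, it rejects the true pattern with probability at most $2e^{-\ell}$.*

*Proof.* We first show that all $\mathbb Q_j\in\mathcal Q_j$ and $\mathbb Q_k\in\mathcal Q_k$ satisfy
$$\int_E\min(d\mathbb Q_j,d\mathbb Q_k)\le e^{-\ell}. \tag{9}$$
Suppose not. Switching an attack off once $\int|a|^2$ reaches a large constant changes its law arbitrarily little in total variation. We may therefore assume that $\int|a|^2$ is bounded for both attacks.

Let $\mathbb M$ be the normalized restriction of $\min(\mathbb Q_j,\mathbb Q_k)$ to $E$. Then $d\mathbb M/d\mathbb Q_j\le e^\ell$. Reweight the probability space of the first attack by this density, evaluated at $\bar y$, and write $\mathbf E'$ for the new expectation. The output now has law $\mathbb M$.

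For bounded predictable $f$, the exponential of $\int f^Td\omega-\frac12\int|f|^2$ has mean one under the old measure. Jensen's inequality gives
$$\mathbf E'\Big[\int f^Td\omega-\tfrac12\int|f|^2ds\Big]\le\ell .$$
Rescaling $f$ yields $|\mathbf E'\int f^Td\omega|^2\le2\ell\,\mathbf E'\int|f|^2$. By the Riesz representation theorem, there is a predictable $\alpha$ with
$$\tfrac12\mathbf E'\int|\alpha|^2\le\ell,\qquad\mathbf E'\int f^Td\omega=\mathbf E'\int f^T\alpha\,ds\quad\text{for all such }f .$$
Thus $\omega-\int\alpha$ is a continuous martingale under the new measure. By Lévy's theorem it is a Brownian motion.

We have obtained a scenario for $j$ with energy $\ell$ and output law $\mathbb M$. The same argument gives one for $k$, and the two match. But $\mathbb M$ is carried by $E$, which contradicts (7). This proves (9).

Now consider
$$\int_E\psi\,d\mathbb Q_j+\int_E(1-\psi)\,d\mathbb Q_k$$
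on the weak\* compact convex set $\{0\le\psi\le1\}\subset L^\infty(\mathbb W)$. This expression is affine and continuous in $\psi$, and affine in $(\mathbb Q_j,\mathbb Q_k)$. Its minimum over $\psi$ is the left side of (9). By Fan's minimax theorem [17], a single $\psi$ makes it at most $e^{-\ell}$ for all pairs of laws. On $E$, reject $j$ if $\psi\ge\frac12$ and reject $k$ otherwise. ∎

### C. Safety and Reachability Guarantees

Let $\mathrm{kl}(\cdot,\cdot)$ denote the relative entropy between two Bernoulli laws.

**Theorem 3.** *For every plant (1), every list of patterns, every $t$ and $L$, and every $0<\epsilon<0.4$,*
$$\tfrac1{400}\,\Omega\big(t,\mathrm{kl}(0.4,\epsilon)\big)\le\gamma(t,\epsilon)^2\le\Omega\big(t,\log(2q/\epsilon)\big). \tag{10}$$
*If $\epsilon\le\min\{0.3,1/q\}$ and $\ell=\log(1/\epsilon)$, then*
$$\gamma(t,\epsilon)^2\asymp\Omega(t,\ell),\qquad\rho(t,\epsilon)^2\asymp\Psi(t,\ell). \tag{11}$$

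*Proof. Upper bound in (10).* Run the test of Lemma 5 on every pair, with energy $\log(2q/\epsilon)$. Return $\hat z_j$ for the first pattern $j$ that no test rejects, or zero if there is none. With probability at least $1-\epsilon$, the true pattern $i$ is not rejected. Then such a $j$ exists. If $j\ne i$, the test of the pair $(i,j)$ rejected neither, so $|\hat z_j-\hat z_i|^2$ satisfies the bound.

*Lower bound in (10).* Take matching scenarios for $j,k$ with energy $\ell'<\mathrm{kl}(0.4,\epsilon)$, and let $V=\mathbf E|\hat z_j-\hat z_k|^2$. Their Gaussian copies have the same output law $\mathbb M$. By (4),
$$\mathbb M\big(|\hat z_j-\hat z_k|\ge\sqrt V/10\big)\ge1-\sqrt e/10>0.8 .$$
For any estimator $\hat z$, one of the two indices, say $j$, therefore satisfies
$$\mathbb M\big(|\hat z-\hat z_j|\ge\sqrt V/20\big)\ge0.4 .$$
Consider the attack on $j$ supplied by Lemma 4. If this event had probability at most $\epsilon$ under that attack, data processing would give $\ell'\ge\mathrm{kl}(0.4,\epsilon)$. Hence $\gamma(t,\epsilon)^2\ge V/400$. Take the supremum over the scenarios and let $\ell'$ increase, using (8).

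*Proof of (11).* In the stated range, $\log(4q/\epsilon)\le4\ell$ and $\mathrm{kl}(0.4,1.1\epsilon)\gtrsim\ell$. By (8) and (10),
$$\gamma(t,\epsilon')^2\asymp\Omega(t,\ell)\quad\text{for }\epsilon/2\le\epsilon'\le1.1\epsilon .$$
Let $\tau(\epsilon)$ be the largest of the $q$ quantiles in Lemma 1. By (3), (4) and the one-dimensional Gaussian tail,
$$\tau(\epsilon')^2\asymp\Psi(t,\ell)-\Omega(t,\ell)\quad\text{for }\epsilon/10\le\epsilon'\le\epsilon .$$
The triangle inequality gives
$$\rho(t,\epsilon)\le\gamma(t,\epsilon/2)+\tau(\epsilon/2),\qquad\gamma(t,1.1\epsilon)\le\rho(t,\epsilon)+\tau(\epsilon/10).$$
Together with $\tau(\epsilon)\le\rho(t,\epsilon)$, these prove the claim. ∎

**Corollary 1.** *Let $L=I$, $\epsilon\le\min\{0.3,1/q\}$ and $\ell=\log(1/\epsilon)$.*

1. *If $(A,B)$ is controllable, then $\rho_{\rm goal}(\epsilon)^2\asymp\Psi(T,\ell)$.*
2. *Let $B$ have rank $n$. Choose $M$ so that $\Delta=T/M$ satisfies $\|A\|\Delta\le1$ and $\Delta\operatorname{tr}\Sigma_w\le\max_{i,t}\|P_i(t)\|$. If also $\epsilon\le1/M$, then $\rho_{\rm tube}(\epsilon)^2\asymp\sup_{t\le T}\Psi(t,\ell)$.*

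*Proof.* Both lower bounds follow from Lemma 1 and (11).

For the first upper bound, compute an estimate $\zeta$ of $\xi(T-h)$ and steer $\phi(T)$ to $r(T)-e^{Ah}\zeta$. As $h\to0$, this gives
$$\rho_{\rm goal}(\epsilon)\le e^{\|A\|h}\rho(T-h,\epsilon/2)+o(1).$$
Matching scenarios on $[0,T-h]$ extend to matching scenarios on $[0,T]$: set $a=0$ and let the drift of $v$ cancel $C\xi$, so that the output becomes pure noise. Uniformly over scenarios with energy $\ell$, this adds energy $O(h)$ and moves each $\hat\xi_j$ by $O(\sqrt h)$ in $L^2$. Hence $\limsup_{h\to0}\Psi(T-h,\ell)\le\Psi(T,2\ell)$. Now use (8) and (11).

For the second upper bound, apply (11) at level $\epsilon/(2M)\ge\epsilon^3$ and use Lemma 3. There $\beta^2\le24\,\ell\max_{i,t}\|P_i(t)\|$. ∎

### D. A Riccati Formula

Fix a pair $j,k$, write $S=S_{jk}$, and let $H=C_S^T((\Sigma_v)_{SS})^{-1}C_S$. Let $D_{jk}(t,\ell)$ be the supremum of $\mathbf E|L\delta(t)|^2$ over adapted controls $\alpha$ and $0\preceq Z\preceq I$ in
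$$d\delta=(A\delta+N\alpha)ds+NZ^{1/2}db,\quad\delta(0)=0,\qquad\tfrac12\mathbf E\int_0^t\big(|\alpha|^2+\delta^TH\delta\big)ds\le\ell . \tag{12}$$
For $\theta>\theta_0=\|LP_{jk}(t)L^T\|$, let $\Pi_\theta$ solve
$$-\dot\Pi=A^T\Pi+\Pi A+\theta^{-1}\Pi\Sigma_w\Pi-\theta H,\qquad\Pi(t)=L^TL .$$
We write $X_+$ for the positive part of a symmetric matrix $X$.

**Proposition 2.** *For $\ell>0$,*
$$D_{jk}(t,\ell)=\inf_{\theta>\theta_0}\Big\{2\theta\ell+\int_0^t\operatorname{tr}\big(N^T\Pi_\theta(s)N\big)_+ds\Big\}\lesssim\Psi(t,\ell).$$
*If the sensors outside $S_{jk}$ are changed so that $P_j$ and $P_k$ tend to zero uniformly on $[0,t]$, then $\Omega_{jk}(t,\ell)\to4D_{jk}(t,\ell)$.*

The proof is in Appendix B.

## V. Case Study

### A. System Model

Let $A=0$, $B=N=I_n$ and $T\ge1$. Three groups of sensors each measure the whole state, with independent noises of intensities $\varsigma^2$, $\varsigma^2$ and $1$, where $\varsigma\le n^{-1/2}$. Any one group may be attacked. This describes a fleet with two precise positioning systems and a coarse one.

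Here $P_i(t)\preceq\varsigma I$, so $\rho_{\rm or}^2\le\sqrt n$. In contrast, $P_{12}(t)=\tanh(t)I$.

### B. Scenario with a Causal Adversary

Averaging the output over the window gives a referee with $\Gamma_{jk}(h)\preceq(h/3+1/h)I$. So (6) holds with $c_0=2$ and $\nu=1$.

In (12), take $\alpha=0$, and take $Z=I$ during the last $h$ units of time and $Z=0$ before. The objective is $nh$ and the energy is $nh^2/4$. Hence $D_{12}(T,\ell)\ge\sqrt{n\ell}$ for $\ell\le n$.

For $\epsilon\le0.3$ and $\log(3nT/\epsilon)\le n$, Lemma 1, Theorems 2 and 3, and Proposition 2 now give
$$\Big(n\log\frac1\epsilon\Big)^{1/4}\lesssim\rho_{\rm tube}(\epsilon)\lesssim\Big(n\log\frac{3nT}\epsilon\Big)^{1/4}.$$
By comparison, the honest filter lies about $\sqrt{n\tanh t}$ away from the filter that omits groups 1 and 2. The selection rule of [1] therefore needs a radius of order $\sqrt n$ to retain it.

The exponent of $n$ in Theorem 2 is optimal for every integer $\nu$. Take $n/\nu$ chains of $\nu$ integrators, with noise entering each chain at one end and the coarse group reading the other end. The precise groups still read the whole state, and $B=I$. Rescaling time in the least squares referee gives (6).

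The same choice in (12) now has objective at least $nh/\nu$ and energy at most $nh^{2\nu}$. As $\varsigma\to0$ we have $\rho_{\rm or}\to0$, while $\rho_{\rm tube}^2\gtrsim\nu^{-1}n(\ell/n)^{1/(2\nu)}$ for $\ell=\log(1/\epsilon)\le n$.

### C. Scenario with an Anticipating Adversary

Return to $A=0$, and suppose that the adversary knows the noise on all of $[0,T]$. Put
$$(w',v_3')=2\,\mathbf E\big[(w,v_3)\mid\bar y_3(s),\ s\le T\big]-(w,v_3).$$
This reflection preserves both the law of the noise and the output of group 3. Let $\xi'$ be the resulting state. Then $\frac12(\xi-\xi')(T)$ has covariance $\tanh(T)I$.

Let group 1 report $\xi$ and group 2 report $\xi'$, each with its own noise. These data arise from an attack on either group. Any estimate is at least $\frac12|\xi(T)-\xi'(T)|$ away from one of the two states. Under one of the two attacks, its error is therefore at least $(1-o(1))\sqrt{n\tanh T}$ with probability at least $\frac12-o(1)$.

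Thus no argument that is valid for all attack signals, regardless of how they depend on the noise, can give the radius of Section V-B.

## VI. Conclusion

We determined the minimax error under causal FDI attacks at a fixed time and noise level, up to absolute constants, for all plants and all $\epsilon\le\min\{0.3,1/q\}$. We transferred this result to goal balls for controllable plants and to tubes for fully actuated ones. For pairwise observable plants, one convex QCQP competes with the oracle's forecast at every instant.

Three limitations remain. The tests behind Theorem 3 come from a minimax argument and are not explicit. When $\epsilon$ exceeds $1/q$, or $1/M$ for tubes, our bounds can differ by a logarithmic factor. Finally, for underactuated plants Lemma 1 gives only a lower bound on the tube.

## VII. Appendix

### A. Proof of Proposition 1

Simulate $\mu_0$ on $\bar y$, let $\phi^0$ be the response to its input, and put $\zeta^0=r-\phi^0$. Saturate the input so that $|\dot\zeta^0-A\zeta^0|\le c_0\sqrt n$ always holds. This changes nothing on the event in the hypothesis.

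Let $\eta'=\eta/6$, and use the grid from the proof of Theorem 2. At grid times $t\ge h$, put $z_0=e^{Ah}\zeta^0(t-h)$. Choose $h$ small, depending only on $\eta$ and $c_0$, so that $|\zeta^0(t)-z_0|\le\eta'\sqrt n$. By (3), we may also arrange that $|\zeta^0-\xi|\le\eta'\sqrt n$ at all grid times before $h$, except with probability $\epsilon/8$.

For each pattern $k$, choose some $k'\ne k$ and compute
$$Y_k=\Big(\max\big\{0,\ |z_0-\tilde\xi_{kk'}|^2-\operatorname{tr}\Gamma_{kk'}(h)\big\}\Big)^{1/2}.$$
Suppose that $S_k$ is honest, and write $g=\tilde\xi_{kk'}-\xi(t)$. Split $z_0-\xi(t)=d-g'$, where $d=z_0-e^{Ah}\xi(t-h)$ is $\mathcal F_{t-h}$-measurable and $g'$ is the response to the process noise in the window.

The vector $g+g'$ is centered Gaussian and independent of $d$, with covariance bounded in norm by a function of $h,c_0,\nu$. The number $\mathbf E|g+g'|^2-\operatorname{tr}\Gamma_{kk'}(h)$ is known, and we subtract it as well inside the maximum that defines $Y_k$.

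Expand $|d-(g+g')|^2$, and apply (3) and the Gaussian tail bound to its two random terms. This gives $\big|Y_k-|d|\big|\le\kappa_h(n\ell)^{1/4}$, where $\kappa_h$ depends only on $h,c_0,\nu$. Also $|g'|=O(\sqrt{nh})$ by (3), with a constant depending only on $c_0$. Decreasing $h$ if necessary and then taking $c$ small, we obtain
$$\big|Y_k-|z_0-\xi(t)|\big|\le\eta'\sqrt n \tag{13}$$
at all these grid times and for all honest $S_k$, except with probability $\epsilon/8$.

The policy follows $\zeta^0$ until the first grid time at which some $Y_k$ exceeds $\rho_0+2\eta'\sqrt n$. Over the next grid interval it interpolates linearly to the path $\zeta$ of Theorem 2, run at level $\epsilon/2$. It follows $\zeta$ thereafter.

Without attack, (13) and the hypothesis on $\mu_0$ prevent a switch. This proves the first claim.

Under an attack on pattern $i$, (13) holds for $k=i$. So $|\zeta^0-\xi|\le\rho_0+4\eta'\sqrt n$ at each grid time before the switch. The Doob and Gronwall estimates in Lemma 3 extend this to $\rho_0+\eta\sqrt n$ over the next two grid intervals, except with probability $\epsilon/8$. Here we use that $n\ge\ell/c$ is large.

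For small $c$, Theorem 2 gives $|\zeta-\xi|\le\rho_{\rm or}+\eta\sqrt n$ throughout, except with probability $\epsilon/2$. Convexity of the norm covers the interpolation. ∎

### B. Proof of Proposition 2

*The formula.* For deterministic $\alpha$ and $Z=0$, the least squares description of the Kalman covariance shows that $\theta_0$ is the best constant in
$$|L\delta(t)|^2\le\theta_0\int_0^t\big(|\alpha|^2+\delta^TH\delta\big)ds .$$
For $\theta>\theta_0$, the associated linear quadratic cost is therefore uniformly convex. Its Riccati equation then has a solution on $[0,t]$ [18].

Let $d\delta=(A\delta+N\alpha)ds+d\mathcal M$, where $\mathcal M$ is any square-integrable martingale starting at zero, and put $\Xi(s)=\mathbf E\mathcal M(s)\mathcal M(s)^T$. Itô's formula gives
$$\mathbf E|L\delta(t)|^2-\theta\,\mathbf E\!\int\!\big(|\alpha|^2+\delta^TH\delta\big)=\int\operatorname{tr}(\Pi_\theta\,d\Xi)-\theta\,\mathbf E\!\int\!\big|\alpha-\theta^{-1}N^T\Pi_\theta\delta\big|^2. \tag{14}$$
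Maximize the left side over the controls in (12), without the energy constraint. The value is $\int\operatorname{tr}(N^T\Pi_\theta N)_+$ for $\theta>\theta_0$, and it is infinite for $\theta<\theta_0$. Mixing shows that $D_{jk}$ is concave in $\ell$, so Lagrange duality gives the formula.

*Lower bound on $\Omega_{jk}$.* In a scenario for $j$, the error $\xi-\hat\xi_j$ is the integral of a deterministic kernel against $d\omega$. Hence
$$\|L(\xi-\hat\xi_j)\|_{L^2}\le\sqrt{\operatorname{tr}LP_jL^T}+\sqrt{2\ell\,\|LP_jL^T\|}. \tag{15}$$

Given controls in (12), take further independent Brownian motions $b_2$ and $v$. Let $\chi$ be the least-norm drift of $v$ that cancels $C_S\delta$ on the sensors $S$, so that $|\chi|^2=\delta^TH\delta$. Consider the Brownian motions
$$\Big(\int(I-Z)^{1/2}db_2\pm\int Z^{1/2}db,\ v\Big)$$
with drifts $\pm(\alpha,\chi)$. They produce states that differ by $2\delta$. Their outputs agree on $S$ and differ by an absolutely continuous process elsewhere.

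Assign the plus sign to $j$ and the minus sign to $k$. In the scenario for $j$, overwrite the sensors $\mathcal A_j\setminus\mathcal A_k$ with the minus outputs. In the scenario for $k$, overwrite $\mathcal A_k$ with the plus outputs. The two outputs now coincide.

Thus $2\sqrt{D_{jk}}$ is at most $\sqrt{\Omega_{jk}}$ plus the two errors (15). This gives $D_{jk}\lesssim\Psi$, and also $\liminf\Omega_{jk}\ge4D_{jk}$ in the stated limit.

*Upper bound in the limit.* By Lemma 4, it suffices to consider Gaussian matching scenarios, which share one output law. Let $\bar\xi^j$ and $\bar\alpha^j=(\bar\alpha^j_w,\bar\alpha^j_v)$ be the conditional means of the state and the drift in the scenario for $j$, given the past output. Define the same quantities for $k$. All of them are processes on the common output space, where
$$\mathcal M^j=\bar\xi^j-\int(A\bar\xi^j+N\bar\alpha_w^j)\,ds$$
and $\mathcal M^k$ are martingales.

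Put $\delta=\bar\xi^j-\bar\xi^k$. The drift of $\bar y_S$ in the output filtration is the same in both scenarios, so $\delta^TH\delta\le|\bar\alpha_v^j-\bar\alpha_v^k|^2$. Also $\mathbf E\int|\bar\alpha^j-\bar\alpha^k|^2\le8\ell$. Applying (14) with $\mathcal M=\mathcal M^j-\mathcal M^k$ gives
$$\mathbf E|L\delta(t)|^2\le8\theta\ell+\int\operatorname{tr}(\Pi_\theta\,d\Xi).$$

By (15) with $L=I$, the error $\varepsilon=\xi-\bar\xi^j$ tends to zero in $L^2$, uniformly in time and over scenarios. Subtracting the second-moment equations of $\xi$ and $\bar\xi^j$ gives
$$\mathbf E\mathcal M^j(s)\mathcal M^j(s)^T=s\Sigma_w-\mathbf E\varepsilon(s)\varepsilon(s)^T+\int_0^s(U+U^T),\qquad U=\mathbf E\big[(A\varepsilon+N\alpha_w)\varepsilon^T\big].$$
The right side tends to $s\Sigma_w$, and the same holds for $k$. Hence, for $s<s'$,
$$0\preceq\Xi(s')-\Xi(s)\preceq4(s'-s)\Sigma_w+o(1).$$
By Helly's theorem, along a subsequence $d\Xi$ converges weakly to $4NZN^Tds$ for some $0\preceq Z\preceq I$. Finally, $\hat z_j-\hat z_k-L\delta(t)\to0$ in $L^2$. Therefore
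$$\limsup\Omega_{jk}\le8\theta\ell+4\int_0^t\operatorname{tr}(N^T\Pi_\theta N)_+ds .$$
Minimizing over $\theta$ completes the proof. ∎
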